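# The Exact Contraction of Maximal Quantum Leakage in Noisy Qubit Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** One layer of local depolarizing noise of strength $p$ on $k$ qubits is known to multiply $2^{\mathcal Q}-1$ by at most $1-p^k$, where $\mathcal Q$ is the maximal quantum leakage. Iterating this estimate gives the factor $(1-p^k)^L$ for $L$ layers. We show that, when the layers are separated by arbitrary unital channels, the optimal factor is exactly $1-(1-(1-p)^L)^k$. It is attained by the circuit that applies no gates. The reason is that no such circuit produces a smaller output eigenvalue than idling does. We derive this from a sharp nonlinear logarithmic Sobolev inequality for qubit depolarizing noise, at every nonzero order below one. The result is special to qubits: in every local dimension $d\ge3$, one permutation gate on two sites preserves more leakage than idling.

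## I. Introduction

This paper asks how much protection the noise of a quantum processor is guaranteed to give to classical data stored in it. We measure exposure by Farokhi's maximal quantum leakage $\mathcal Q$ [1], which extends the maximal leakage of Issa, Wagner, and Kamath [2]. Proposition 6 of [1] states that depolarizing each of $k$ qubits with probability $p$ changes the leakage from $\mathcal Q$ to a value $\mathcal Q'$ with

$$2^{\mathcal Q'}-1\le(1-p^k)\,(2^{\mathcal Q}-1).\tag{1}$$

This is one of the grounds given there for regarding noisy devices as inherently private.

A device applies many layers of noise, with gates in between. A guarantee must allow for gates chosen to defend the data against the noise. It is therefore not legitimate to merge the layers into a single stronger one.

The available bounds avoid this merger at a price. Iterating (1), as is done for differential privacy in [3], gives the factor $(1-p^k)^L$. This stays near one until the depth $L$ is exponential in $k$. Yet circuits without fresh qubits forget their input at logarithmic depth [4].

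The best bound we can extract from earlier work uses reverse hypercontractivity [5]. Put $\Lambda=(1-p)^L$. Chaining that inequality through the gates from order $1-\Lambda$ to order $1-1/\Lambda$, in the way the forward inequality is chained in [6], and applying reverse Hölder gives the factor $1-4^{-k\Lambda/(1-\Lambda)}$.

We determine the optimal factor. It is $1-(1-\Lambda)^k$, which has a simple reading:

> For qubits under local depolarizing noise, no choice of unital gates, however nonlocal, gives a larger contraction coefficient for maximal quantum leakage than doing nothing.

For example, at $\Lambda=0.9$ the factor is $1-10^{-k}$, whereas reverse hypercontractivity gives $1-2^{-18k}$. For $L=1$, our matching example shows that the constant in (1) cannot be lowered.

The main tool is a sharp comparison between entropy and Dirichlet forms. Polyanskiy and Samorodnitsky proved such comparisons on the classical hypercube [7]. Beigi proved the qubit version at order two and asked for the other orders [8]. Fang extended order two to qudits [9]. Beigi and Mehrabi proved a quantum Mrs. Gerber's lemma, which corresponds to order one [10]. We prove the qubit inequality at all nonzero orders below one.

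Several ingredients are borrowed. Measuring a qubit perpendicularly to its Bloch vector is King's device [11], and an induction by pinching one qubit at a time is also used in [10]. We pass from two quantum states to a classical pair through Frenkel's formula [12,13]. The final step is Gross's method [14], with an optimized path of exponents as in [15]. The new step is Lemma 3, a data-processing inequality in which the Pauli frame may depend on a measurement outcome. Its proof adapts the interpolation argument of [16].

Section II computes the contraction coefficient of an arbitrary channel. Section III states the results for circuits, and Section IV states the entropy inequality behind them. Section V gives counterexamples outside the hypotheses. Section VI concludes, and all proofs are in Appendix A.

### A. Preliminary Definitions and Notations

All systems are finite dimensional. An *encoding* is a finite family $\rho=(\rho^x)_x$ of states. By [1, Theorem 1], its leakage satisfies

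$$2^{\mathcal Q(\rho)}=\sup_{\{F_y\}}\sum_y\max_x\operatorname{tr}(\rho^xF_y),$$

where the supremum is over POVMs. The depolarizing channel is $\mathcal D_{p,d}(\rho)=(1-p)\rho+p\operatorname{tr}(\rho)I/d$. A channel is *unital* if it fixes $I$.

Entropy $S$ and relative entropy $D$ are in nats. The Pauli matrices are $\sigma_1,\sigma_2,\sigma_3$, and $\sigma_j^{(i)}$ acts on qubit $i$. The positive part of a Hermitian matrix $H$ is $H_+$, and $\|\cdot\|_r$ is the Schatten norm.

For a positive definite $n\times n$ matrix $f$, the power means of the eigenvalues are

$$M_r(f)=\Big(\tfrac1n\operatorname{tr}f^r\Big)^{1/r}\quad(r\neq0),\qquad M_0(f)=(\det f)^{1/n}.$$

For $s>1$, the sandwiched Rényi quantity is

$$\widetilde Q_s(\rho\|\sigma)=\operatorname{tr}\Big[\big(\sigma^{\frac{1-s}{2s}}\rho\,\sigma^{\frac{1-s}{2s}}\big)^s\Big].$$

We use four known facts.

**(F1)** $2^{\mathcal Q(\rho)}=\min\{\operatorname{tr}\sigma:\sigma\succeq\rho^x\text{ for all }x\}$. Merging outcomes with the same maximizing $x$ turns the leakage into a minimum-error discrimination problem, and this is its dual [17].

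**(F2)** For positive definite states [12,13],

$$D(\rho\|\sigma)=\int_1^\infty\big[\gamma^{-1}\operatorname{tr}(\rho-\gamma\sigma)_++\gamma^{-2}\operatorname{tr}(\sigma-\gamma\rho)_+\big]\,d\gamma .$$

**(F3)** For $W,Y\succeq0$ and $s\ge1$, $\operatorname{tr}[(WYW)^s]\le\operatorname{tr}(W^{2s}Y^s)$. This is the Araki–Lieb–Thirring inequality [18].

**(F4)** Let $G$ be a bounded, continuous matrix function on $0\le\operatorname{Re}z\le1$, analytic in the interior. Suppose that $\|G(iy)\|_\infty\le1$ and $\|G(1+iy)\|_2^2\le C$ for all real $y$. Then $\|G(1/s)\|_{2s}^{2s}\le C$ for $s>1$. This is the three-lines theorem for Schatten norms; see [16].

## II. Definition and Computation of the Contraction Coefficient

**Definition 1 (Leakage contraction).** For a channel $\mathcal C$, let $\eta(\mathcal C)$ be the least $\eta\geq0$ such that every encoding $\rho$ satisfies

$$2^{\mathcal Q(\mathcal C(\rho))}-1\le\eta\,(2^{\mathcal Q(\rho)}-1).$$

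**Definition 2 (Doeblin coefficient).** Let

$$\alpha(\mathcal C)=\inf\sum_y\min_x\operatorname{tr}\big(F_y\,\mathcal C(\tau^x)\big),$$

where the infimum is over encodings $\tau$ and POVMs $\{F_y\}$.

This is the quantum Doeblin coefficient without a reference system. Such coefficients and their connection with state exclusion are studied in [19].

**Proposition 1.** *For every channel with input dimension at least two, $\eta(\mathcal C)=1-\alpha(\mathcal C)$.*

*Proof.* See Appendix A.1. ∎

Upper bounds of this kind go back to Doeblin. Equality means that an optimal version of (1) requires the exact value of $\alpha$.

## III. Effect of Local Depolarizing Noise at Arbitrary Depth

**Definition 3 (Noisy circuit).** A noisy circuit on $k$ qubits is a channel

$$\mathcal C=\mathcal G_L\circ\mathcal D_{p_L,2}^{\otimes k}\circ\mathcal G_{L-1}\circ\cdots\circ\mathcal G_1\circ\mathcal D_{p_1,2}^{\otimes k}\circ\mathcal G_0 ,$$

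where $L\ge1$, each $p_j\in(0,1)$, and each $\mathcal G_j$ is a unital channel on the $k$ qubits. Put $\Lambda=\prod_j(1-p_j)$. The circuit is *idle* if every $\mathcal G_j$ is the identity.

The gates may be arbitrary $k$-qubit unitaries. Any additional unital noise can be absorbed into them.

**Theorem 1.** *Every noisy circuit satisfies $\eta(\mathcal C)\le1-(1-\Lambda)^k$. Equivalently, for every encoding,*

$$\mathcal Q(\mathcal C(\rho))\le\log_2\Big((1-\Lambda)^k+\big(1-(1-\Lambda)^k\big)\,2^{\mathcal Q(\rho)}\Big).\tag{2}$$

*Equality holds for the idle circuit and the encoding*

$$\rho^x=\frac{I-|x\rangle\langle x|}{2^k-1},\qquad x\in\{0,1\}^k.$$

*Proof.* See Appendix A.4. ∎

Suppose all layers have the same strength $p$, and let $0<\varepsilon<1$. Then every circuit of depth $L$ has $\eta\le\varepsilon$ if and only if

$$(1-p)^L\le1-(1-\varepsilon)^{1/k}.$$

The extremal encoding has very small leakage. Theorem 1 identifies the best constant in an inequality of the form (1); it does not assert that (2) is attained at every value of $\mathcal Q(\rho)$.

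The theorem follows from a statement about the output spectrum.

**Theorem 2.** *For every noisy circuit, every input state $\rho$, and every real $q<1$,*

$$M_q\big(2^k\mathcal C(\rho)\big)\ge M_q(I+\Lambda\sigma_3)^k.\tag{3}$$

*In particular,*

$$\mathcal C(\rho)\succeq\Big(\frac{1-\Lambda}{2}\Big)^kI.\tag{4}$$

*Both bounds are attained by the idle circuit on a pure product input.*

*Proof.* See Appendix A.3. ∎

Thus idling minimizes every output Rényi entropy of order in $(0,1)$. The case $q=0$ gives the sharp bound

$$D\big(I/2^k\,\|\,\mathcal C(\rho)\big)\le-\tfrac k2\ln(1-\Lambda^2).$$

By (4), no noisy circuit can push the probability of any output string below $((1-\Lambda)/2)^k$.

## IV. A Sharp Entropy Inequality for Depolarizing Noise

Write $\mathcal D_{1-e^{-t},2}^{\otimes k}=e^{-t\mathcal K}$, where

$$\mathcal K(f)=\frac14\sum_{i=1}^k\sum_{j=1}^3\big(f-\sigma_j^{(i)}f\sigma_j^{(i)}\big).$$

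For a positive definite state $\omega$ and $s\in\mathbb R\setminus[0,1]$, define

$$\mathcal I_s(\omega)=-\operatorname{tr}\big(\omega^{1-s}\mathcal K(\omega^s)\big)=\frac14\sum_{i,j}\Big[\operatorname{tr}\big(\omega^{1-s}\sigma_j^{(i)}\omega^s\sigma_j^{(i)}\big)-1\Big].$$

Up to sign, this is the Dirichlet form of order $1/s$. Note that $\mathcal I_s=\mathcal I_{1-s}$.

A single qubit with Bloch vector of length $\theta=\tanh v$ has $\ln2-S=\varphi(\theta)$ and $\mathcal I_s=\psi_s(\theta)/2$, where

$$\varphi(\theta)=\frac{(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)}2,\qquad\psi_s(\theta)=\frac{\cosh((2s-1)v)}{\cosh v}-1 .$$

Define $B_s:[0,\ln2)\to[0,\infty)$ by $B_s(\varphi(\theta))=\psi_s(\theta)$.

**Theorem 3.** *For every $s\in\mathbb R\setminus[0,1]$ and every positive definite state $\omega$ of $k$ qubits,*

$$\mathcal I_s(\omega)\ge\frac k2\,B_s\Big(\ln2-\frac{S(\omega)}k\Big).\tag{5}$$

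*Equality holds when $\omega$ is a tensor power of a single-qubit state.*

*Proof.* See Appendix A.2. ∎

The proof of (4) passes through order zero and so needs arbitrarily large $s$. For $s>2$, the quantity $\operatorname{tr}(\rho^s\sigma^{1-s})$ does not obey data processing, which obstructs a direct induction by measurements. The sandwiched quantity does obey it, but it is not a quadratic form in the Pauli axis, so its sum over three axes depends on the frame. Lemma 3 combines the useful property of each.

## V. Circuits That Outperform Idling

Theorem 1 fails in every higher local dimension, already for two sites and one classical gate.

**Proposition 2.** *Let $d\ge3$, $p\in(0,1)$, and $\lambda=1-p$. Let $\mathcal N=\mathcal D_{p,d}^{\otimes2}$. Let $\mathcal U$ be conjugation by the permutation that exchanges $|00\rangle$ and $|11\rangle$ and fixes the other basis vectors. Then $\eta(\mathcal N\circ\mathcal N)=1-(1-\lambda^2)^2$, whereas*

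$$\eta(\mathcal N\circ\mathcal U\circ\mathcal N)\ge1-(1-\lambda^2)^2+\frac{4(d-2)\lambda^2p^2}{d^2}.$$

*Proof.* See Appendix A.5. ∎

Unitality is also needed. Take $k$ odd and $p_j=p$. Let each gate measure all qubits and overwrite them with the majority value. Applying Hoeffding's inequality to the inputs $0^k$ and $1^k$ gives $\alpha\le2Le^{-k(1-p)^2/2}$. For fixed $p$, the coefficient $\eta$ then stays near one up to a depth exponential in $k$.

## VI. Conclusions and Future Work

For qubit circuits with local depolarizing noise and unital gates, we found the optimal contraction coefficient of maximal quantum leakage at every width and depth. The same argument gives the optimal lower bound on the output spectrum. Two questions remain.

- *Qudits.* Proposition 2 rules out the idle value but does not identify the optimal one. The classical entropy profile loses convexity for $d\ge3$ [20], so the extremal circuits may have a different structure.
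- *Reference systems.* Inequality (4) says that $\mathcal C-(1-\Lambda)^k\mathcal D_{1,2^k}$ is a positive map. We do not know whether it is always completely positive.

## References

1. F. Farokhi, Maximal information leakage from quantum encoding of classical data, arXiv:2307.12529.
2. I. Issa, A. B. Wagner, and S. Kamath, An operational approach to information leakage, IEEE Trans. Inf. Theory 66 (2020).
3. C. Hirche, C. Rouzé, and D. Stilck França, Quantum differential privacy: An information theory perspective, IEEE Trans. Inf. Theory 69 (2023).
4. D. Aharonov, M. Ben-Or, R. Impagliazzo, and N. Nisan, Limitations of noisy reversible computation, arXiv:quant-ph/9611028.
5. S. Beigi, N. Datta, and C. Rouzé, Quantum reverse hypercontractivity: Its tensorization and application to strong converses, Commun. Math. Phys. 376 (2020).
6. Y. Shao, Z. Zhao, S. Cheng, and Z. Liu, Complexity of tensor network simulation for noisy quantum circuits, arXiv:2606.00474.
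7. Y. Polyanskiy and A. Samorodnitsky, Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube, arXiv:1606.07491.
8. S. Beigi, Improved quantum hypercontractivity inequality for the qubit depolarizing channel, arXiv:2105.00462.
9. K. Fang, Entanglement cost of quantum depolarization, arXiv:2610.00187.
10. S. Beigi and H. Mehrabi, From qubit tensorization to Gaussian optimizers in bosonic systems, arXiv:2610.28902.
11. C. King, Additivity for unital qubit channels, J. Math. Phys. 43 (2002).
12. P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, Quantum 7, 1102 (2023).
13. C. Hirche and M. Tomamichel, Quantum Rényi and $f$-divergences from integral representations, Commun. Math. Phys. 405 (2024).
14. L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975).
15. D. Bakry, D. Concordet, and M. Ledoux, Optimal heat kernel bounds under logarithmic Sobolev inequalities, ESAIM Probab. Stat. 1 (1997).
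16. S. Beigi, Sandwiched Rényi divergence satisfies data processing inequality, J. Math. Phys. 54 (2013).
17. H. P. Yuen, R. S. Kennedy, and M. Lax, Optimum testing of multiple hypotheses in quantum detection theory, IEEE Trans. Inf. Theory 21 (1975).
18. H. Araki, On an inequality of Lieb and Thirring, Lett. Math. Phys. 19 (1990).
19. I. George, C. Hirche, T. Nuradha, and M. M. Wilde, Quantum Doeblin coefficients: Interpretations and applications, arXiv:2503.22823.
20. Y. Gu and Y. Polyanskiy, Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems, arXiv:2005.05444.
21. S. Beigi, C. Hirche, and M. Tomamichel, Some properties and applications of the new quantum $f$-divergences, arXiv:2501.03799.
22. P.-C. Liu, C. Hirche, and H.-C. Cheng, Layer cake representations for quantum divergences, arXiv:2507.07065.

## Appendix A: Proofs

### A.1. Proof of Proposition 1: Computing the Coefficient

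Let $\rho$ be an encoding, and take an optimal $\sigma$ in (F1). Put $\delta=\operatorname{tr}\sigma-1=2^{\mathcal Q(\rho)}-1$. Since $\sigma-\rho^x$ is positive semidefinite with trace $\delta$, we can write $\rho^x=\sigma-\delta\tau^x$ for states $\tau^x$. For every POVM,

$$\sum_y\max_x\operatorname{tr}\big(F_y\mathcal C(\rho^x)\big)=1+\delta-\delta\sum_y\min_x\operatorname{tr}\big(F_y\mathcal C(\tau^x)\big)\le1+\delta\,(1-\alpha(\mathcal C)).$$

Hence $\eta\le1-\alpha$.

Conversely, let the input dimension be $n$. Take any encoding $\tau$ and any POVM, and put $a=\sum_y\min_x\operatorname{tr}(F_y\mathcal C(\tau^x))$. The encoding $\rho^x=(I-\tau^x)/(n-1)$ satisfies

$$2^{\mathcal Q(\rho)}-1\le\frac1{n-1},\qquad2^{\mathcal Q(\mathcal C(\rho))}-1\ge\frac{1-a}{n-1}.\tag{6}$$

The first bound follows from (F1) with $\sigma=I/(n-1)$. The second follows by using the given POVM and $\operatorname{tr}\mathcal C(I)=n$. Thus $\eta\ge1-a$, and taking the infimum over $a$ finishes the proof. ∎

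### A.2. Proof of Theorem 3: The Entropy Inequality

The first lemma is the scalar convexity established in [7]. We need the derivative explicitly.

**Lemma 1.** *For $s\in\mathbb R\setminus[0,1]$, the function $B_s$ is increasing and convex. For real $v\ne0$,*

$$B_s'\big(\varphi(\tanh|v|)\big)=\frac{(s-1)\sinh(2sv)+s\sinh(2(s-1)v)}{v}.\tag{7}$$

*Proof.* The right side is even in $v$, so let $v>0$ and $\theta=\tanh v$. Then $\varphi'(\theta)=v$, and

$$\begin{aligned}\psi_s'(\theta)&=(2s-1)\sinh((2s-1)v)\cosh v-\cosh((2s-1)v)\sinh v\\&=(s-1)\sinh(2sv)+s\sinh(2(s-1)v).\end{aligned}$$

This gives (7). Because $s$ and $s-1$ have the same sign, each term of (7) is a positive multiple of $\sinh(cv)/v$ for some $c>0$. Such a function is positive and increasing in $v$. ∎

**Lemma 2.** *Let $s>1$, let $\rho_0,\rho_1$ be positive definite states, and put $\bar\rho=(\rho_0+\rho_1)/2$. Then $\chi=S(\bar\rho)-\frac12S(\rho_0)-\frac12S(\rho_1)$ satisfies*

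$$B_s(\chi)\le\tfrac12\widetilde Q_s(\rho_1\|\rho_0)+\tfrac12\widetilde Q_s(\rho_0\|\rho_1)-1.$$

*Proof.* The function $E(\gamma)=\operatorname{tr}(\rho_1-\gamma\rho_0)_+$ is convex on $\mathbb R$. It equals $1-\gamma$ below some positive threshold and vanishes for large $\gamma$. Its distributional second derivative $\nu$ is therefore a probability measure with compact support in $(0,\infty)$, and $E(\gamma)=\int(\ell-\gamma)_+\,d\nu(\ell)$. In particular $\int\ell\,d\nu=1$.

Scaling and the identity $H_+=H+(-H)_+$ now give, for all real $a,b$,

$$\operatorname{tr}(a\rho_1+b\rho_0)_+=\int(a\ell+b)_+\,d\nu(\ell).\tag{8}$$

Insert (8) into (F2). For scalars $u,w>0$, the integral in (F2) equals $u\ln(u/w)-u+w$. Hence

$$D(\rho_1\|\bar\rho)=\int\ell\ln\frac{2\ell}{1+\ell}\,d\nu,\qquad D(\rho_0\|\bar\rho)=\int\ln\frac2{1+\ell}\,d\nu .$$

Define the probability measure $dm=\frac{1+\ell}2\,d\nu$, and put $\theta=|\ell-1|/(\ell+1)$. Averaging the two relative entropies gives $\chi=\int\varphi(\theta)\,dm$. Also $1+\psi_s(\theta)=(\ell^s+\ell^{1-s})/(1+\ell)$. By Lemma 1 and Jensen's inequality,

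$$B_s(\chi)\le\int\psi_s(\theta)\,dm=\tfrac12\int\ell^s\,d\nu+\tfrac12\int\ell^{1-s}\,d\nu-1.\tag{9}$$

It remains to bound the two moments. The following trace formula and comparison belong to the theory developed in [21,22]; we include a proof. By (8),

$$\int\ell^s\,d\nu=s(s-1)\int_0^\infty\gamma^{s-2}\operatorname{tr}(\rho_1-\gamma\rho_0)_+\,d\gamma .$$

Let $N(\gamma,t)$ be the number of positive eigenvalues of $\rho_1-\gamma(\rho_0+tI)$. Then

$$\operatorname{tr}(\rho_1-\gamma\rho_0)_+=\gamma\int_0^\infty N(\gamma,t)\,dt.$$

By Sylvester's law of inertia, $N(\gamma,t)$ counts the eigenvalues greater than $\gamma$ of

$$Y_t=(\rho_0+tI)^{-1/2}\rho_1(\rho_0+tI)^{-1/2}.$$

Integrating first in $\gamma$ yields $\int\ell^s\,d\nu=(s-1)\int_0^\infty\operatorname{tr}Y_t^s\,dt$.

Write $Y_t=W_tYW_t$, where

$$Y=\rho_0^{\frac{1-s}{2s}}\rho_1\rho_0^{\frac{1-s}{2s}},\qquad W_t=(\rho_0+tI)^{-1/2}\rho_0^{\frac{s-1}{2s}}.$$

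Since $(s-1)\int_0^\infty W_t^{2s}\,dt=I$, fact (F3) gives

$$\int\ell^s\,d\nu\le\operatorname{tr}Y^s=\widetilde Q_s(\rho_1\|\rho_0).$$

Similarly, (8) gives

$$\int\ell^{1-s}\,d\nu=s(s-1)\int_0^\infty\gamma^{s-2}\operatorname{tr}(\rho_0-\gamma\rho_1)_+\,d\gamma.$$

The same argument with the states exchanged bounds this by $\widetilde Q_s(\rho_0\|\rho_1)$. Substituting both bounds in (9) proves the lemma. ∎

For a Hermitian unitary $P$, write $R_s(\rho,P)=\widetilde Q_s(P\rho P\|\rho)$. Conjugation by $P$ exchanges $\rho$ and $P\rho P$. Lemma 2 therefore gives

$$0\le B_s\Big(S\big(\tfrac{\rho+P\rho P}2\big)-S(\rho)\Big)\le R_s(\rho,P)-1.\tag{10}$$

**Lemma 3 (Outcome-dependent frames).** *Let $s>1$, and let $\omega$ be a positive definite state on $\mathcal H'\otimes\mathbb C^2\otimes\mathcal H''$. Measure $\mathcal H'$ in an orthonormal basis $\{e_x\}$. Let $w_x$ be the outcome probabilities and $\omega_x$ the conditional states on $\mathbb C^2\otimes\mathcal H''$.*

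*For each $x$, choose any orthonormal basis $n_{x,1},n_{x,2},n_{x,3}$ of $\mathbb R^3$, and let $P_{x,j}=n_{x,j}\cdot\vec\sigma$ act on the qubit. Then*

$$\sum_xw_x\sum_{j=1}^3R_s(\omega_x,P_{x,j})\le\sum_{j=1}^3\operatorname{tr}\big(\omega^{1-s}\sigma_j\omega^s\sigma_j\big).$$

*Proof.* Let $V_x=\langle e_x|\otimes I\otimes I$ and $A_x=V_x\omega V_x^\dagger=w_x\omega_x$. Each $A_x$ is positive definite. Define

$$G_{x,j}(z)=A_x^{(z-1)/2}\,V_x\,\omega^{(1-sz)/2}\,P_{x,j}\,\omega^{sz/2},\qquad G(z)=\bigoplus_{x,j}G_{x,j}(z).$$

This function is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$.

*At $z=iy$.* Each block equals $A_x^{-1/2}V_x\omega^{1/2}$ multiplied on both sides by unitaries. The product of this matrix with its adjoint is $I$. Hence $\|G(iy)\|_\infty=1$.

*At $z=1+iy$.* Put $C_y=\omega^{(1-s-isy)/2}$. Then

$$\|G_{x,j}(1+iy)\|_2^2=\operatorname{tr}\big(V_x^\dagger V_x\,C_y\,P_{x,j}\omega^sP_{x,j}\,C_y^\dagger\big).$$

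Orthonormality of the frame gives $\sum_jP_{x,j}\omega^sP_{x,j}=\sum_j\sigma_j\omega^s\sigma_j$, which does not depend on $x$. Sum first over $j$. Then sum over $x$, using $\sum_xV_x^\dagger V_x=I$ and $C_y^\dagger C_y=\omega^{1-s}$. This gives

$$\|G(1+iy)\|_2^2=\sum_j\operatorname{tr}\big(\omega^{1-s}\sigma_j\omega^s\sigma_j\big).$$

*At $z=1/s$.* The middle power of $\omega$ disappears, and $V_xP_{x,j}=P_{x,j}V_x$. Hence

$$G_{x,j}(1/s)\,G_{x,j}(1/s)^\dagger=A_x^{\frac{1-s}{2s}}P_{x,j}A_xP_{x,j}A_x^{\frac{1-s}{2s}}.$$

The trace of the $s$th power of this matrix is $w_xR_s(\omega_x,P_{x,j})$. So the left side of the lemma equals $\|G(1/s)\|_{2s}^{2s}$, and (F4) completes the proof. ∎

*Proof of Theorem 3.* Both sides of (5) are invariant under $s\mapsto1-s$, so assume $s>1$. We measure the qubits in order, choosing each axis according to the earlier outcomes.

Suppose the first $i-1$ qubits gave the outcome $x\in\{+,-\}^{i-1}$, leaving the positive definite state $\omega_x$ on qubits $i,\dots,k$. Choose an orthonormal frame with two properties:

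- $n_{x,1}$ and $n_{x,2}$ are perpendicular to the Bloch vector of qubit $i$ in $\omega_x$;
- $R_s(\omega_x,P_{x,1})\le R_s(\omega_x,P_{x,2})$.

Measure $P_{x,1}$. The two outcomes are equally likely, so the outcome string is uniform at every stage. We write $\mathbb E_x$ for the average over it.

The pinched state $(\omega_x+P_{x,1}\omega_xP_{x,1})/2$ is unitarily equivalent to $\frac12\omega_{x+}\oplus\frac12\omega_{x-}$. The entropy increase under this pinching is therefore

$$\chi_x=\ln2+\tfrac12S(\omega_{x+})+\tfrac12S(\omega_{x-})-S(\omega_x).$$

After the last measurement the conditional states are scalars and have zero entropy. The sum thus telescopes:

$$\sum_{i=1}^k\ \mathbb E_{x\in\{+,-\}^{i-1}}\,\chi_x=k\ln2-S(\omega).\tag{11}$$

By (10), the ordering of the first two axes, and $R_s(\omega_x,P_{x,3})\ge1$,

$$B_s(\chi_x)\le R_s(\omega_x,P_{x,1})-1\le\frac12\sum_{j=1}^3\big[R_s(\omega_x,P_{x,j})-1\big].$$

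The adaptive measurement of the first $i-1$ qubits is a measurement in an orthonormal basis of those qubits. Lemma 3 applies and gives

$$\mathbb E_xB_s(\chi_x)\le\frac12\sum_{j=1}^3\Big[\operatorname{tr}\big(\omega^{1-s}\sigma_j^{(i)}\omega^s\sigma_j^{(i)}\big)-1\Big].$$

Summing over $i$, the right side becomes $2\mathcal I_s(\omega)$. By convexity of $B_s$ and (11), the left side becomes at least $kB_s(\ln2-S(\omega)/k)$. This proves (5).

Finally, $S$ and $\mathcal I_s$ are additive on product states, so tensor powers give equality. ∎

### A.3. Proof of Theorem 2: The Output Spectrum

Every output is positive definite, because the last noise layer dominates $p_L^kI/2^k$ and $\mathcal G_L$ is unital. By continuity we may therefore assume that $\rho$ is positive definite.

Put $T=-\ln\Lambda$. View the circuit as the evolution $\dot f_t=-\mathcal K(f_t)$ on $[0,T]$, starting from $2^k\rho$ and interrupted by the gates. The matrix $f_t$ stays positive definite and ends at $2^k\mathcal C(\rho)$. We compare it with the single-qubit solution $g_t=I+e^{-t}\sigma_3$.

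**The path of orders.** For $0<t\le T$, define $a(t),b(t)>0$ by

$$\tanh a=e^{-t},\qquad\tanh b=e^{t-T}\tanh\big((1-q)\operatorname{artanh}\Lambda\big),$$

and put $r(t)=1-b/a$. Then

$$\dot a=-\tfrac12\sinh2a,\qquad\dot b=\tfrac12\sinh2b.$$

Hence $r$ decreases strictly from $r(0^+)=1$ to $r(T)=q$. Define

$$\Phi(t)=\ln M_{r(t)}(f_t)-k\ln M_{r(t)}(g_t).$$

Since $M_1(f_0)=M_1(g_0)=1$, we have $\Phi(0^+)=0$. To prove (3), it suffices to show that $\Phi$ never decreases.

**At a gate.** A unital channel maps the spectrum of $f_t$ to its image under a doubly stochastic matrix. For $r<1$, the power mean is a symmetric concave function of the eigenvalues. So $\Phi$ does not decrease at a gate.

**Between gates.** Suppose $r\ne0$. Put $s=1/r\in\mathbb R\setminus[0,1]$ and $\omega=f_t^r/\operatorname{tr}f_t^r$. Direct differentiation gives

$$\partial_t\ln M_r(f_t)=\mathcal I_s(\omega),\qquad\partial_r\ln M_r(f_t)=\frac{k\ln2-S(\omega)}{r^2}.$$

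Let $\xi=\ln2-S(\omega)/k$. Since $\dot s=-\dot r/r^2$, Theorem 3 yields

$$\frac d{dt}\ln M_{r(t)}(f_t)=\mathcal I_s(\omega)-\dot s\,k\xi\ge k\Big[\tfrac12B_s(\xi)-\dot s\,\xi\Big].\tag{12}$$

The eigenvalues of $g_t^r$ are proportional to $e^{\pm v}$, where $v=ra=a-b$. With $\xi_*=\varphi(\tanh|v|)$, the same differentiation for one qubit gives

$$\frac d{dt}\ln M_{r(t)}(g_t)=\tfrac12B_s(\xi_*)-\dot s\,\xi_*.\tag{13}$$

Now $s=a/v$ and $s-1=b/v$. By (7),

$$\tfrac12B_s'(\xi_*)=\frac{b\sinh2a+a\sinh2b}{2(a-b)^2}=\frac{a\dot b-\dot ab}{(a-b)^2}=\dot s.$$

Thus $\xi_*$ minimizes the convex function $\xi\mapsto\frac12B_s(\xi)-\dot s\xi$. Comparing (12) with (13) gives $\dot\Phi\ge0$.

The order $r$ vanishes at most once, and $M_r(f)$ is jointly continuous in $r$ and $f\succ0$. So this exceptional time does not affect monotonicity, and (3) follows.

As $q\to-\infty$, the mean $M_q$ tends to the smallest eigenvalue. This gives (4). The idle circuit maps $|0\cdots0\rangle$ to $2^{-k}(I+\Lambda\sigma_3)^{\otimes k}$, which attains both bounds. The same holds for every pure product input by unitary covariance. ∎

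### A.4. Proof of Theorem 1: The Optimal Coefficient

By (4), every encoding $\tau$ and every POVM satisfy

$$\sum_y\min_x\operatorname{tr}\big(F_y\mathcal C(\tau^x)\big)\ge\Big(\frac{1-\Lambda}2\Big)^k\sum_y\operatorname{tr}F_y=(1-\Lambda)^k.$$

Proposition 1 now gives (2).

For the idle circuit, take $\tau^x=|x\rangle\langle x|$ and measure in the computational basis. For each outcome $y$, the minimum over $x$ equals $((1-\Lambda)/2)^k$ and is attained at the bitwise complement of $y$. Thus (6) holds with $a=(1-\Lambda)^k$ for the encoding in the theorem. This gives the reverse of (2), and hence equality. ∎

### A.5. Proof of Proposition 2: Higher Local Dimensions

The idle circuit is $\mathcal D_{1-\lambda^2,d}^{\otimes2}$. Put $c=(1-\lambda^2)/d$. Keeping only the term in which both sites are replaced shows that every output dominates $c^2I$. A computational-basis input and outcome that differ in both coordinates have transition probability exactly $c^2$. Hence $\alpha(\mathcal N\circ\mathcal N)=d^2c^2=(1-\lambda^2)^2$.

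On diagonal states, $\mathcal N$ acts by the symmetric matrix $N=(\lambda I+\beta J)^{\otimes2}$, where $\beta=p/d$ and $J$ is the all-ones matrix. The gate acts by $I-uu^{\mathsf T}$, with $u=e_{00}-e_{11}$. The transition matrix of the circuit is therefore

$$W=N^2-hh^{\mathsf T},\qquad h=Nu.$$

Explicitly,

$$h(y)=\lambda^2u(y)+\lambda\beta\big(w(y_1)+w(y_2)\big),$$

where $w(0)=1$, $w(1)=-1$, and $w=0$ otherwise.

For each $y$ we choose an $x$ that differs from $y$ in both coordinates, so that $W(y|x)=c^2-h(y)h(x)$.

- If exactly one coordinate of $y$ lies in $\{0,1\}$, take $x=(y_2,y_1)$. Then $h(x)=h(y)=\pm\lambda\beta$, so $W(y|x)=c^2-\lambda^2\beta^2$. There are $4(d-2)$ such $y$.
- If $y=(0,0)$ or $y=(1,1)$, take $x=(2,2)$. Then $h(x)=0$, so $W(y|x)=c^2$.
- For every other $y$ we have $h(y)=0$, so any such $x$ gives $W(y|x)=c^2$.

Summing over $y$ gives

$$\alpha(\mathcal N\circ\mathcal U\circ\mathcal N)\le\sum_y\min_xW(y|x)\le(1-\lambda^2)^2-\frac{4(d-2)\lambda^2p^2}{d^2}.$$

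Proposition 1 completes the proof. ∎
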